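\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\mathsf d}
\newcommand{\nb}{\mathsf b}
\newcommand{\nl}{\mathsf n}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

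\begin{document}
\title{Matrix Estimation with One-Sided Covariates:\\ Matching Polynomial-Time and Low-Degree Rates\\ at Every Aspect Ratio and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times m$ matrix has entries $f(\alpha_i,\beta_j)$, where $f$ is $\lambda$-H\"older, the column covariates $\beta_j$ are known, and the row covariates $\alpha_i$ are hidden. Each entry is seen with probability $p$, in Gaussian noise. For $\lambda\le1$, Yu gave an estimator whose rate stops improving once the matrix is tall. We identify an explicit rate $\eps_*^2$ for all $n,m,p$, all covariate dimensions and all $\lambda>0$. A polynomial-time algorithm attains it up to logarithmic factors, except for an arbitrarily small polynomial loss near the floor $1/(mp)$. No estimator of polylogarithmic degree beats it by more than logarithmic factors. Beyond Yu's regimes, the rate has a sequence of phases governed by moment tensors of increasing order.
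\end{abstract}

\section{Introduction}

A platform records ratings from $n$ anonymous users on $m$ products whose features are public. Each user rates about $N=mp$ products, and the platform wants the full matrix $F$ of expected ratings. It can regress each user's ratings on the product features, but it should do better by pooling users with related tastes. How much can an efficient algorithm gain as the number of users grows?

Yu \cite{Yu} studied this question in the model $F_{ij}=f(\alpha_i,\beta_j)$, with $\alpha_i\in[0,1]^{d_1}$ hidden, $\beta_j\in[0,1]^{d_2}$ observed, and $f$ H\"older of order $\lambda\le1$. Write $n=N^\gamma$. Up to logarithms, her main theorem gives the mean squared error $(nN)^{-2\lambda/(2\lambda+d_1+d_2)}$ of an oracle that knows $\alpha$ when
\begin{equation}\label{eq:yu}
\frac{d_1}{2\lambda+d_2}<\gamma\le\min\Big\{\frac{2\lambda+d_1}{d_2},\ \frac{2d_1+d_2}{4\lambda+d_2}\Big\}.
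\end{equation}
For all larger $\gamma$ it gives $N^{-\min\{2\lambda/d_2,\,4\lambda/(4\lambda+d_2)\}}$, the accuracy with which her method compares two rows. We replace this theorem by an upper bound that has a matching low-degree lower bound at every aspect ratio, and we remove the restriction on $\lambda$.

\subsection{Related Literature}

\paragraph{Matrix Estimation.}
Without covariates, least squares over block models has optimal error but no known efficient implementation \cite{GLMZ}. Singular value thresholding is efficient and has a slower rate \cite{Xu}. Luo and Gao \cite{LG} give low-degree evidence of a gap between efficient and optimal graphon estimation. Sadhukhan, Paul and Dwivedi \cite{SPD} analyze nearest neighbors with both sets of covariates hidden. Their finite-sample bound contains an additive term of order $1/(p\sqrt m)$, which does not decrease with $n$. Agarwal, Choi and Yuan \cite{ACY} handle nonlinear side information by sieve projection and nuclear norm penalties, with bounds in terms of ranks.

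\paragraph{Mixture Models.}
The closest work concerns clustering $n$ points from $K$ separated spherical Gaussians in $\R^D$. For $D\ge K$, the low-degree bounds of Even, Giraud and Verzelen \cite{EGV} and of Carpentier and Verzelen \cite{CV1} combine to give the squared separation $1+\min\{\sqrt D,\sqrt{DK^2/n}+K/n^{1/4}\}$. The latter paper also gives a matching algorithm for orthogonal means. Later papers treat $K>D$ \cite{CV2,CV3} and missing data \cite{Even}. The terms $t=1,2$ in our formula \eqref{eq:T} reproduce the threshold just quoted, and we claim no novelty for \eqref{eq:T} as a Gaussian clustering threshold.

The idea of projecting each moment tensor onto a subspace learned from the previous one is due to Liu and Li \cite{LL}. The effective dimension $K^{1/t}$ appears in work of Diakonikolas and Kane \cite{DK}. Clustering guarantees do not apply directly here, because the row means form a continuum and sparse sampling makes the noise non-Gaussian with unknown covariance.

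\paragraph{Low-Degree Estimation.}
We use the framework of Schramm and Wein \cite{SW}, with coordinate degree \cite{Kun} in place of polynomial degree. Our lower bound is a dual certificate in the sense of Sohn and Wein \cite{SoW}. Using the other components as noise, through a triangular recursion, follows Wein's work on tensor decomposition \cite{Wein}.

\subsection{Contributions}

We give a polynomial-time estimator that attains the rate $\eps_*^2$ defined in Section~\ref{sec:model}. Its exponent is never worse than that of \cite{Yu}. It is strictly better whenever $\gamma>\max\{4d_1,2d_1+d_2\}/(4\lambda+d_2)$, and it is strictly better throughout Yu's tall regime when $d_2>4\lambda$. The estimator also covers $\lambda>1$, where rows group around low-dimensional subspaces rather than points.

We prove a matching lower bound for low-degree estimators in the same sampling model. It shows, for example, that an initial part of Yu's plateau cannot be improved at low degree. Such a bound is evidence of computational hardness, not an unconditional statement about all efficient algorithms. Our estimator is of theoretical interest: its running time is a polynomial of large degree, and we report no experiments.

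\section{Model}\label{sec:model}

\begin{assumption}[Covariates]
The $\alpha_i\sim U([0,1]^{d_1})$ and $\beta_j\sim U([0,1]^{d_2})$ are independent. Only the $\beta_j$ are observed.
\end{assumption}
\begin{assumption}[Noise]
$X_{ij}=F_{ij}+\sigma g_{ij}$, where $F_{ij}=f(\alpha_i,\beta_j)$, $\sigma>0$, and the $g_{ij}$ are independent standard Gaussians.
\end{assumption}
\begin{assumption}[Smoothness]
Let $\lambda>0$ and $s_0=\lceil\lambda\rceil-1$. The function $f$ and its partial derivatives up to order $s_0$ are bounded by $L$. Those of order $s_0$ are $(\lambda-s_0)$-H\"older with constant $L$.
\end{assumption}
\begin{assumption}[Sampling]
Each pair $(i,j)$ belongs to the observed set $\cE$ independently with probability $p$.
\end{assumption}

The risk is $\MSE=\E\frac1{nm}\sum_{i,j}(\hat F_{ij}-F_{ij})^2$. For $\lambda\le1$ this is Yu's model with $|f|\le L$. Some bound on $f$ is necessary for finite worst-case risk, since $\cE$ may be empty. We treat $\lambda,L,\sigma,d_1,d_2$ as fixed. They and $p$ are known.

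To define the rate, let $K,D\ge1$, put $D_1=D$ and $D_t=\min\{D,K^{1/(t-1)}\}$ for $t\ge2$, and set
\begin{equation}\label{eq:T}
\cT(n,K,D)=\max\Big\{1,\ \ D\min\{1,K/n\},\ \ \sup_{t\in\{1,2,\dots\}}\sqrt{D_t}\,\min\{1,K^2/n\}^{1/(2t)}\Big\}.
\end{equation}
Checking each term shows that
\begin{equation}\label{eq:scale}
\cT(n,K,D)\le\cT(n,xK,yD)\le xy\,\cT(n,K,D)\qquad(x,y\ge1).
\end{equation}
At accuracy $\eps$ there are effectively $K_\eps=\eps^{-d_1/\lambda}$ row types and $D_\eps=\min\{m,\eps^{-d_2/\lambda}\}$ column types. For $N=mp\ge1$, let $\eps_*\in[N^{-1/2},1]$ solve
\begin{equation}\label{eq:rate}
N\eps_*^2=\cT(n,K_{\eps_*},D_{\eps_*}).
\end{equation}
The solution exists and is unique by continuity and monotonicity.

\paragraph{Notation.}
Let $h=\log N$. We write $P_V$ for the orthogonal projection onto $V$, and $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C$ depend only on the fixed parameters and, in the upper bound, on $\delta$ below. ``With high probability'' (w.h.p.) means with probability at least $1-N^Ce^{-ch^2}$. Throughout, $N$ is sufficiently large. Running times count exact real operations, with eigendecompositions charged polynomial cost.

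\section{Algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$ and set
\[
\Gamma=1+\frac{4d_1+d_2}{2\lambda},\qquad T=\Big\lceil\frac{\Gamma+1}{\delta}\Big\rceil,\qquad \eta=h^{-T},\qquad\Lambda=\eta^{-2}(2\eta^{-3})^T.
\]
Let $r$ be the integer constant in Lemma~\ref{lem:red}. Let $\Delta_{\min}=\max\{h^{C_1}N\eps_*^2,\,N^\delta\}$, where $C_1$ is a large constant chosen last.

If $n>N^\Gamma$, process the rows in blocks of size between $N^\Gamma/3$ and $N^\Gamma$. Since $\cT(n,K,D)=1$ for $n\ge DK^4$, each block has $\eps_*^2=1/N$, as does the whole matrix. So assume $n\le N^\Gamma$.

\paragraph{Step 1: Reduction to vectors.}
Let $k=\lfloor\eps_*^{-1/\lambda}\rfloor$ and divide both covariate cubes into cells of side $1/k$. Let the columns of $O\in\R^{m\times D}$ be an orthonormal basis for the vectors $(g(\beta_j))_j$, where $g$ is a polynomial of degree at most $s_0$ on each cell. Put $K=2k^{d_1}$ and $\ell=n/K$.

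Split the data into $\nb=\lceil h^{2T+4}\rceil$ independent batches, each with sampling rate $p/\nb$ and noise variance $\nb\sigma^2$ (Lemma~\ref{lem:red}). Let $\varsigma^2=p/(\nb L^2+\nb^2\sigma^2)$. A \emph{sample} of row $i$ is $\varsigma(\nb/p)O^\top$ applied to that row of one batch, with missing entries set to zero. Its mean is $\mu_i=\varsigma O^\top F_i$.

To \emph{estimate} a mean, we apply Lemma~\ref{lem:med} to $\lceil h^2\rceil$ fresh draws. Successive operations on a row use fresh batches. Computations run in parallel over tuples, pairs or subspaces share batches.

Let $c_i$ be an estimate of $\mu_i$, and set $\Delta=36D$.

\paragraph{Step 2: Halving the error.}
While $\Delta>\Delta_{\min}$, set $R=(r+3)^2\Delta$ and $q=\lceil\eta^3R\rceil$, and do the following.
\begin{enumerate}
\item For every tuple of \emph{anchors} $a\in[n]^r$, set
\[
\cV_a=\spn(c_{a_1},\dots,c_{a_r}),\qquad S=\{i:\dist(c_i,\cV_a)\le(r+2)\sqrt\Delta\}.
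\]
Keeping $S$ fixed, repeat the following round $\lceil10r\eta^{-2}\rceil$ times. Project samples off $\cV_a$, so that their means are $\nu_i=(I-P_{\cV_a})\mu_i$. Run the search below on $S$ to get a list of subspaces of dimension at most $q$. Estimate $P_V\nu_{a_s}$ for each listed $V$ and each $s\le r$. Replace $\cV_a$ by $\cV_a+V$ for the $V$ giving the longest estimate.
\item For each row $i$ and tuple $a$, estimate the projection of $\mu_i-c_i$ onto $\cV_a+\spn(c_i)$. Add to $c_i$ the longest of its estimates. Then halve $\Delta$.
\end{enumerate}

\paragraph{Step 3: Output.}
Return the rows $\hat F_i=\varsigma^{-1}Oc_i$, with entries clipped to $[-L,L]$.

\paragraph{The search when $n<K^2$.}
For $i,j\in S$, form an estimate $\hat g_{ij}$ of $\langle\nu_i,\nu_j\rangle$ from inner products of independent samples. Let $S_j=\{i\in S:|\hat g_{ij}|\ge4\eta R\}$. For each nonempty $S_j$, estimate $v_j=|S_j|^{-1}\sum_{i\in S_j}\sgn(\hat g_{ij})\nu_i$ and list the span of the estimate.

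\paragraph{The search when $n\ge K^2$.}
Given a positive semidefinite $\Omega$ of trace one on $(\R^D)^{\otimes t}$, a \emph{guarded tensor} of a row is built from fresh samples $Y_1,\dots,Y_t$ as follows. Set $\Omega_0=\Omega$. For $s=1,\dots,t$, let $A_s$ be the partial trace of $\Omega_{s-1}$ onto its first factor. Let $V_s$ be spanned by the top $\min\{q,D\}$ eigenvectors of $A_s$, and set
\[
y_s=(I-P_{V_s})Y_s,\qquad\Omega_s=(y_s^\top\otimes I)\,\Omega_{s-1}\,(y_s\otimes I).
\]
The guarded tensor is $Z^\circ=y_1\otimes\dots\otimes y_t$. \emph{Every $V_s$ created in this way is put on the list.}

Start with $U_1=\R^D$ and run stages $t=1,\dots,T$, stopping if $U_t=\{0\}$. In stage $t$, write $U=U_t\subset(\R^D)^{\otimes t}$ and $u=\dim U$. Set $\Sigma=\hat M=0$, as operators on $U$. For each $i\in S$ in turn, let
\[
Q=\frac{\exp(\Sigma/(4\Lambda u))}{\tr\exp(\Sigma/(4\Lambda u))},\qquad\Omega=\frac12\Big(\frac{P_U}u+Q\Big),
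\]
where $Q$ is extended by zero off $U$. Draw two independent copies $Z_i,Z_i'$ of
\begin{equation}\label{eq:Z}
Z=P_UZ^\circ\,\Ind\{Z^{\circ\top}\Omega Z^\circ\le\Lambda\}.
\end{equation}
Add $H_i=Z_iZ_i^\top+Z_i'Z_i'^\top$ to $\Sigma$, and add $G_i=\frac12(Z_iZ_i'^\top+Z_i'Z_i^\top)$ to $\hat M$.

After the last row, let $W_t$ be spanned by the eigenvectors of $\hat M$ with eigenvalue at least $\tau_t=\eta^2\ell R^t$. On $(\R^D)^{\otimes(t+1)}$, let $\Pi_s$ act as the identity on factor $s$ and as $I-P_{W_t}$ on the other $t$ factors. Let $U_{t+1}$ be spanned by the eigenvectors of $\sum_{s=1}^{t+1}\Pi_s$ with eigenvalue at most $h^{-2}$.

\section{Theoretical Guarantees}

\begin{theorem}\label{thm:up}
For every $\lambda>0$ and $\delta\in(0,1)$ there are $C,N_0$ such that, for all $n,m,p$ with $N=mp\ge N_0$, the algorithm runs in time polynomial in $nm$ and satisfies
\[
\sup_f\MSE\le(\log N)^C\max\{\eps_*^2,\ N^{-1+\delta}\}.
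\]
\end{theorem}

An estimator has \emph{degree at most $\dg$} if each $\hat F_{ij}$ is a sum of functions that each depend on at most $\dg$ observed values of $X$, and arbitrarily on $(\beta,\cE)$. This includes all polynomials of degree $\dg$ whose coefficients depend on the design.

\begin{theorem}\label{thm:low}
For every $\lambda>0$ there are $c,N_0>0$ such that, for all $n,m,p$ with $N\ge N_0$ and all $\dg\ge2$, every estimator of degree at most $\dg$ satisfies
\[
\sup_f\MSE\ge\frac{c\,\eps_*^2}{\dg^{62}\log^2N}.
\]
If one of the first two terms of \eqref{eq:T} attains the maximum in \eqref{eq:rate}, then $\sup_f\MSE\ge c\,\eps_*^2$ for every estimator.
\end{theorem}

The exponents therefore match for every degree $\dg=N^{o(1)}$. We do not claim that our algorithm itself has low degree.

Equation \eqref{eq:rate} can be solved term by term. Let $e_1=d_2$ and $e_t=\min\{d_2,d_1/(t-1)\}$ for $t\ge2$, and put
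\begin{align*}
\cR_0&=\min\Big\{N^{-\frac{2\lambda}{2\lambda+d_2}},\ (nN)^{-\frac{2\lambda}{2\lambda+d_1+d_2}}\Big\},\\
\cR_t&=\min\Big\{N^{-\frac{4\lambda}{4\lambda+e_t}},\ (nN^{2t})^{-\frac{2\lambda}{t(4\lambda+e_t)+2d_1}}\Big\}\qquad(t\ge1).
\end{align*}
Then $\eps_*^2\le\max\{1/N,\sup_{t\ge0}\cR_t\}$. Equality holds if $m\ge N^{d_2/(2\lambda)}$, which is automatic when $d_2\le2\lambda$. We assume this for the rest of the section.

For $n\ge K$, the term $KD/n$ is the largest in \eqref{eq:T} exactly when $n\le\max\{D,K\sqrt D\}$. So $\eps_*^2$ is given by the oracle term exactly when
\[
\frac{d_1}{2\lambda+d_2}\le\gamma\le\max\Big\{\frac{d_2}{2\lambda+d_1},\ \frac{2d_1+d_2}{4\lambda+d_2}\Big\}.
\]
This range contains \eqref{eq:yu}, and Theorem~\ref{thm:low} shows that low-degree estimators miss the oracle rate for all larger $\gamma$. The rate equals $1/N$ once $\gamma\ge\max\{2d_1,d_1+d_2/2\}/\lambda$. For $\lambda=d_1=d_2=1$, the exponents of $1/N$ are as follows.
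\begin{center}
\begin{tabular}{lccccc}
\toprule
$\gamma$&$[0,\frac13]$&$[\frac13,\frac35]$&$[\frac35,\frac45]$&$[\frac45,2]$&$[2,\infty)$\\
\midrule
Yu \cite{Yu}&$2/3$&$(1+\gamma)/2$&$4/5$&$4/5$&$4/5$\\
Theorems \ref{thm:up} and \ref{thm:low}&$2/3$&$(1+\gamma)/2$&$4/5$&$(4+\gamma)/6$&$1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof Sketch}

Complete proofs are in the appendix. Call the set of rows whose covariates share a cell a \emph{patch}. The means in a patch lie near a subspace of constant dimension. Step 2 learns this subspace, provided that the search always finds a small subspace correlated with the patch's residual.

The $t$-th tensor powers of a patch also lie near a subspace of constant dimension. A spectral step inside $U_t$ captures them once $\ell R^t$ exceeds the sampling error, which is about $\sqrt{n\dim U_t}$. It returns a space of dimension about $K$. An entropy inequality then confines the next tensor powers to dimension about $K^{(t+1)/t}$. This is the source of $D_t$ in \eqref{eq:T}.

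The main difficulty is that a plain tensor product of samples contains products of signal and noise, whose covariance can be large. The guard removes the few directions responsible. If this changes the signal appreciably, those directions are what we were searching for. Otherwise the tensor is nearly unbiased and its sampling error is small. The second alternative cannot hold for $T$ stages, since the signal $R^t$ would outgrow the bound enforced on $\|Z\|^2$.

For the lower bound, we represent the target, as seen by low-degree functions, by a random variable of small norm. Moments of order at least $2t$ are charged to observation noise. Lower moments are charged to the randomness of the other patches.

\appendix
\section{Statement of Lemmas}

For a patch $\cP$ write $\rms(x_i)=(|\cP|^{-1}\sum_{i\in\cP}\|x_i\|^2)^{1/2}$. No constant in these lemmas depends on $C_1$.

\begin{lemma}[Reduction]\label{lem:red}
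The batches can be generated so that, given $\alpha$ and $\beta$, all samples are independent, with means $\mu_i$ and covariances $\preceq I$. Also $D\le N^\Gamma$ and $\cT(n,K,D)\le CN\eps_*^2$.

There is an integer $r=r(\lambda,d_1)$ such that, if $\ell\ge h^2$, the following holds w.h.p. There are vectors $\bar\mu_i$ with $\|\mu_i-\bar\mu_i\|^2\le\rho:=CN\eps_*^2$. Every patch $\cP$ has at least $\ell$ rows, its $\bar\mu_i$ span at most $r$ dimensions, and
\begin{equation}\label{eq:inc}
\max_{i\in\cP}\|M\bar\mu_i\|\le\sqrt r\,\rms(M\bar\mu_i)\quad\text{for every matrix }M.
\end{equation}
\end{lemma}

\begin{lemma}[Robust mean; see \cite{HS}]\label{lem:med}
From $\lceil h^2\rceil$ independent vectors with $\E\|Y-\mu\|^2\le v$, one can compute an estimate that is within $6\sqrt v$ of $\mu$ w.h.p.
\end{lemma}

\begin{lemma}[Guard]\label{lem:guard}
Suppose a row's samples have mean $\nu$ with $\|\nu\|^2\le R$, where $R\ge1$. Fix $t\le T$, $U$ and $\Omega$, and let $\pi=\Prob(\max_s\|P_{V_s}\nu\|\ge\eta\sqrt R)$. Then $Z$ in \eqref{eq:Z} satisfies
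\[
\|\E Z\|^2\le CR^t,\qquad\|\E Z-P_U\nu^{\otimes t}\|^2\le C(\eta^2+\pi)R^t.
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
In any stage, let $\bar Z_i$ be the mean of $Z_i$ given everything before row $i$ is processed. Then $\|\bar Z_i\|^2\le2\Lambda u$, and w.h.p.
\[
\Big\|\hat M-\sum_{i\in S}\bar Z_i\bar Z_i^\top\Big\|\le C\Lambda h^2\sqrt{u(n+u)}.
\]
\end{lemma}

\begin{lemma}[Extension]\label{lem:ext}
For $t\le T$ we have $\dim U_{t+1}\le C(\dim W_t)^{(t+1)/t}$. For every $x\in\R^D$,
\[
\dist(x^{\otimes(t+1)},U_{t+1})\le h\sqrt{t+1}\,\|x\|\dist(x^{\otimes t},W_t).
\]
\end{lemma}

In the next two lemmas, the conclusions of Lemma~\ref{lem:red} hold, $\ell\ge h^2\eta^{-2}$, $\Delta\ge\Delta_{\min}$, and $C_1$ is sufficiently large. In particular, $\rho\le\eta^3\Delta$ and $q\le2\eta^3R$.

\begin{lemma}[Search]\label{lem:search}
Suppose $\|\nu_i\|^2\le R$ for all $i\in S$, and $S$ contains a patch $\cP$ with $\rms(\nu_i)^2\ge\Delta/(9r)$. Then w.h.p. the list contains a subspace $V$ with $\|P_V\nu_i\|\ge\eta\sqrt R$ for some $i\in\cP$.
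\end{lemma}

\begin{lemma}[Halving]\label{lem:half}
If $\max_i\|c_i-\mu_i\|^2\le\Delta$ before a pass of Step 2, then w.h.p. this maximum is at most $\Delta/2$ after it.
\end{lemma}

The last lemma drives the lower bound. In it, $n,K,D$ are arbitrary positive integers. Let $\xi\in\{\pm1\}^{K\times D}$, $z\in[K]^n$ and $s\in\{\pm1\}^n$ be independent and uniform. Put $x_{il}=s_i\xi_{z_il}$, and write $x^A=\prod_{(i,l)\in A}x_{il}$ for $A\subset[n]\times[D]$.

\begin{lemma}[Certificate]\label{lem:cert}
Let $\dg\ge2$, $t\ge1$ and $\vartheta>0$. Assume
\begin{equation}\label{eq:hard}
\kappa:=\dg^{31}\vartheta\sqrt D\le\tfrac18\min\{1,K^2/n\}^{1/(2t)},\qquad\text{and}\quad K\ge16(\dg^{62}D)^{t-1}\ \text{ if }t\ge2.
\end{equation}
Then there are functions $\psi_B(\xi)$, $B\subset[n]\times[D]$, with $\sum_B\vartheta^{|B|}\E\psi_B^2\le\frac12$ and
\begin{equation}\label{eq:cert}
\sum_{B\subset A}\E[\psi_B\,x^{A\setminus B}]=\E[x_{11}x^A]\qquad\text{whenever }|A|\le\dg.
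\end{equation}
\end{lemma}

\section{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
By Lemmas~\ref{lem:red} and \ref{lem:med}, w.h.p. the initial squared errors are at most $36D$. If Step 2 is entered, then $36D>\Delta_{\min}\ge ch^{C_1}D\min\{1,1/\ell\}$. For large $C_1$ this forces $\ell\ge h^2\eta^{-2}$, so Lemma~\ref{lem:half} applies to every pass. In either case, w.h.p. the algorithm ends with $\max_i\|c_i-\mu_i\|^2\le\Delta_{\min}$.

There are $O(h)$ passes, each using $O(\eta^{-2}h^2)$ batches, so $\nb$ batches suffice. There are $n^r$ tuples, each list has at most $2nT^2$ members, and the operators in the search have order at most $D^{T+1}$. The running time is therefore polynomial.

Taylor's theorem in $\beta$ gives $\|F_i-OO^\top F_i\|^2\le Cm\eps_*^2$. On the good event,
\[
\frac1m\|\hat F_i-F_i\|^2\le C\eps_*^2+\frac{\Delta_{\min}}{m\varsigma^2}\le\frac{C\nb^2\Delta_{\min}}N.
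\]
By clipping, the complementary event contributes at most $1/N$ to the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{The prior.} Fix nonzero smooth functions $\phi,\varphi$, bounded by one and compactly supported in $(0,1)^{d_1}$ and $(0,1)^{d_2}$. Take $\phi$ odd under reflection of the first coordinate about $1/2$. For positive integers $k_1,k_2\le\eps_*^{-1/\lambda}$, divide the cubes into $K=k_1^{d_1}$ and $D=k_2^{d_2}$ cells. On the product of cells $z$ and $l$, set
\[
f(\alpha,\beta)=\zeta\,\xi_{zl}\,\phi(\{k_1\alpha\})\,\varphi(\{k_2\beta\}),
\]
where braces denote fractional parts and the $\xi_{zl}$ are independent uniform signs. Derivatives of order $j\le s_0+1$ are at most $C\zeta\eps_*^{-j/\lambda}$. By interpolation, $f$ is in the class whenever $\zeta\le c\eps_*$. It suffices to bound the Bayes risk.

Write $\phi_i=\phi(\{k_1\alpha_i\})=s_i|\phi_i|$, tossing a coin for $s_i$ if $\phi_i=0$, and $\varphi_j=\varphi(\{k_2\beta_j\})$. Let $z_i$ be the cell of $\alpha_i$. Then $s_i$, $z_i$ and $|\phi_i|$ are independent, and $F_{ij}=\zeta|\phi_i|\varphi_jx_{il}$ when $\beta_j$ is in cell $l$. Also $\E F_{ij}^2=c\zeta^2$.

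\emph{A sign in Gaussian noise.} Let $X\sim N(xw,\sigma^2I)$, with $x=\pm1$ and $w$ a known vector. Put $\omega=\|w\|^2/\sigma^2$. Let $y$ be an independent uniform sign and $\bar X=yX$. The law of $\bar X$ does not depend on $x$. Bayes' rule gives $\E[y\mid x,\bar X]=\theta x$, where $\theta=\tanh(\langle\bar X,w\rangle/\sigma^2)$. Up to sign, $\langle\bar X,w\rangle/\sigma^2$ is $N(\omega,\omega)$, so
\begin{equation}\label{eq:sinh}
\E\frac{\theta^2}{1-\theta^2}=\E\sinh^2N(\omega,\omega)=\frac{e^{4\omega}-1}4.
\end{equation}
In particular, the Bayes risk for estimating a uniform $x$ from $X$ is $1-\E\theta^2\ge1-4\omega$.

\emph{The first two terms.} Take $K=D=1$ and $\zeta^2=c/N$, and reveal everything that determines $F$ except $s_i$. Given the covariates, $\E\omega\le N\zeta^2/\sigma^2\le1/8$. So every estimator has risk at least $c/N$.

Next suppose the second term attains the maximum. Take $k_1=\lfloor\eps_*^{-1/\lambda}\rfloor$, $k_2=\lfloor D_{\eps_*}^{1/d_2}\rfloor$ and $\zeta=c\eps_*$. For the target $F_{ij}$, reveal $\alpha$ and all of $\xi$ except the relevant sign. Given $(\alpha_i,\beta_j)$, and using $D\le m$,
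\[
\E\omega\le\frac{\zeta^2p}{\sigma^2}\Big(1+\frac nK\Big)\Big(1+\frac mD\Big)\le\frac{4N\zeta^2}{\sigma^2D\min\{1,K/n\}}\le\frac18.
\]
So every estimator has risk at least $c\eps_*^2$.

\emph{The remaining terms.} Let $D_t^*$ denote $D_t$ computed from $(K_{\eps_*},D_{\eps_*})$, and let $t_*=1+\lceil d_1/\min\{2\lambda,d_2\}\rceil$. Since $m\ge N\ge\eps_*^{-2}$, we have $D_t^*=K_{\eps_*}^{1/(t-1)}$ for $t\ge t_*$. In that range the $2t$-th power of term $t$ is nonincreasing, so term $t$ is at most the larger of $1$ and term $t_*$. We may therefore assume that
\[
N\eps_*^2=\sqrt{D_t^*}\,\min\{1,K_{\eps_*}^2/n\}^{1/(2t)}\quad\text{for some }t\le t_*.
\]
Let $\bar D=2^{-d_1-4}\dg^{-62}D_t^*$. If $\bar D<1$, then $N\eps_*^2\le C\dg^{31}$ and the bound $c/N$ suffices. Otherwise take
\[
k_1=\lfloor\eps_*^{-1/\lambda}\rfloor,\qquad k_2=\lfloor\bar D^{1/d_2}\rfloor,\qquad\zeta^2=\frac{c\,\eps_*^2}{h^2\dg^{62}},\qquad\vartheta=\frac{8h^2N\zeta^2}{\sigma^2D}.
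\]
Since $K\ge2^{-d_1}K_{\eps_*}$ and $2^{-d_2}\bar D\le D\le\bar D$, condition \eqref{eq:hard} holds for small $c$.

Apply the sign construction, with independent signs $y_{il}$, to each block of observed entries in row $i$ and column cell $l$. Let $\cG$ be generated by $\beta$, $\cE$, the $|\phi_i|$ and the blocks $\bar X_{il}$. Given $\cG$, the variables $(\xi,z,s)$ keep their prior law. Given these as well, the $y_{il}$ are independent with means $\theta_{il}x_{il}$. Since $X_{il}=y_{il}\bar X_{il}$, an estimator of degree at most $\dg$ is, given $\cG$, a multilinear polynomial of degree at most $\dg$ in $y$. Define
\[
\Psi=\sum_B\psi_B(\xi)\prod_{e\in B}\frac{\theta_e(y_e-\theta_ex_e)}{1-\theta_e^2}.
\]
Conditional independence and \eqref{eq:cert} give, for $|A|\le\dg$,
\[
\E[\Psi y^A\mid\cG]=\theta^A\sum_{B\subset A}\E[\psi_Bx^{A\setminus B}]=\E[x_{11}y^A\mid\cG],\qquad
\E[\Psi^2\mid\cG]=\sum_B\E\psi_B^2\prod_{e\in B}\frac{\theta_e^2}{1-\theta_e^2}.
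\]
Hence, for every such polynomial $g$ and every $\cG$-measurable $b$,
\begin{equation}\label{eq:dual}
\E[(g-bx_{11})^2\mid\cG]=\E[g^2-2bg\Psi\mid\cG]+b^2\ge b^2\big(1-\E[\Psi^2\mid\cG]\big).
\end{equation}

By Chernoff's bound, every column cell contains at most $h^2m/D$ columns, except with probability at most $D2^{-h^2}=o(1)$. Fix such a $\beta$, and fix the $|\phi_i|$. The numbers $n_e$ of observations in the blocks are independent binomials of mean at most $h^2N/D$, and $\omega_e\le\zeta^2n_e/\sigma^2$. As $4\zeta^2/\sigma^2\le1$, we get $\E e^{4\omega_e}\le e^\vartheta$. By \eqref{eq:sinh}, the independent variables $\theta_e^2/(1-\theta_e^2)$ have means at most $(e^\vartheta-1)/4\le\vartheta$. So $\Psi^2$ has conditional mean at most $1/2$.

By relabeling, the same argument applies to every $x_{il}$. Taking $b=\zeta|\phi_i|\varphi_j$ in \eqref{eq:dual} and averaging gives $\MSE\ge c\zeta^2$.
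\end{proof}

\section{Reduction and Error Halving}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Keep each observed entry with probability $(1-(1-p/\nb)^{\nb})/p\le1$. Assign each kept entry to batches using $\nb$ independent Bernoulli$(p/\nb)$ variables, conditioned not to be all zero. Unconditionally, the masks are independent with rate $p/\nb$.

For the values we use Gaussian cloning, as in \cite{BBH}. Draw independent $w_1,\dots,w_{\nb}\sim N(0,\nb\sigma^2)$ with average $\bar w$, and give batch $b$ the value $X_{ij}+w_b-\bar w$. The resulting noises are jointly Gaussian and uncorrelated, with variance $\nb\sigma^2$. After multiplication by $\nb/p$, the coordinates of a masked row are independent and unbiased, with variances at most $\varsigma^{-2}$. This gives the covariance bound.

Since $K\le2K_{\eps_*}$ and $D\le CD_{\eps_*}$, the bounds on $D$ and $\cT$ follow from \eqref{eq:scale} and \eqref{eq:rate}.

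Define $\bar\mu_i$ like $\mu_i$, replacing $f$ by its Taylor polynomial of degree $s_0$ in $\alpha$ at the center of the cell of $\alpha_i$. Then $\|\mu_i-\bar\mu_i\|^2\le C\varsigma^2m\eps_*^2\le\rho$. Within a patch, the $\bar\mu_i$ span at most $\binom{s_0+d_1}{d_1}$ dimensions. Patch sizes have mean $2\ell$, so w.h.p. all are at least $\ell$.

Given the patches, the covariates in each are uniform on its cell. Take an orthonormal basis of the polynomials of degree at most $s_0$ for this distribution. Its members are bounded by a constant. By Hoeffding's inequality, their empirical Gram matrix is $\succeq I/2$ w.h.p. So $\sup g^2\le C\rms(g(\alpha_i))^2$ for all such polynomials $g$. Summing over the coordinates of $M\bar\mu_i$ gives \eqref{eq:inc} for a large enough $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:med}]
Output the sample that is the center of the smallest ball containing more than half the samples. By the inequalities of Markov and Hoeffding, w.h.p. more than half are within $2\sqrt v$ of $\mu$. The chosen ball then has radius at most $4\sqrt v$ and contains one of them.
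\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Fix a patch $\cP$. Among its $\bar\mu_i$, choose a basis of their span with maximal volume, that is, a barycentric spanner \cite{AK}. Pad its indices to a tuple $a\in\cP^r$. By Cramer's rule, every $\bar\mu_i$ with $i\in\cP$ is a combination of the $\bar\mu_{a_s}$ with coefficients in $[-1,1]$. So whenever $\|M\|\le1$,
\begin{equation}\label{eq:anchor}
\max_{i\in\cP}\|M\mu_i\|\le r\max_s\|M\mu_{a_s}\|+(r+1)\sqrt\rho.
\end{equation}
Taking $M=I-P_{\cV_a}$ at the start shows that $\cP\subset S$. Every $i\in S$ has $\|\nu_i\|\le(r+3)\sqrt\Delta=\sqrt R$, and this persists as $\cV_a$ grows.

Consider a round in which $\max_{i\in\cP}\|\nu_i\|^2>\Delta/8$. By \eqref{eq:inc} and $\rho=o(\Delta)$, we have $\rms(\nu_i)^2\ge\Delta/(9r)$. Lemma~\ref{lem:search} and \eqref{eq:anchor} give a listed $V$ and an anchor with $\|P_V\nu_{a_s}\|\ge\eta\sqrt R/(2r)$. All estimates have error at most $6\sqrt q=o(\eta\sqrt R)$, so the selected pair has $\|P_V\nu_{a_s}\|\ge\eta\sqrt R/(3r)$. Now
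\[
\dist(\mu_{a_s},\cV_a+V)^2\le\|\nu_{a_s}\|^2-\|P_V\nu_{a_s}\|^2.
\]
So the round lowers $\sum_s\|\nu_{a_s}\|^2$ by at least $\eta^2\Delta/9$. This sum starts at no more than $r\Delta$, so there are at most $9r\eta^{-2}$ such rounds. At the end, $\dist(\mu_i,\cV_a)^2\le\Delta/8$ for all $i\in\cP$.

For every tuple $a'$, the final dimension of $\cV_{a'}$ is $O(q\eta^{-2})=O(\eta\Delta)$. Fix $i\in\cP$, and let $g_{a'}$ be the projection of $\mu_i-c_i$ onto $\cV_{a'}+\spn(c_i)$. It has norm at most $\sqrt\Delta$ and is estimated within $o(\sqrt\Delta)$. Moreover,
\[
\|\mu_i-c_i-g_{a'}\|^2=\|\mu_i-c_i\|^2-\|g_{a'}\|^2,
\]
and for $a'=a$ this is at most $\Delta/8$. Adding the longest estimate therefore leaves squared error at most $\Delta/8+o(\Delta)$. A union bound over the polynomially many searches and estimates completes the proof.
\end{proof}

\section{Analysis of the Search}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
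The subspace $V_s$ is determined before $Y_s$ is drawn, and $A_s$ has norm at most $\tr A_s/q$ on $V_s^\perp$. Since $\tr A_s=\tr\Omega_{s-1}$ and $\tr\Omega_s=y_s^\top A_sy_s$,
\[
\E[\tr\Omega_s\mid Y_1,\dots,Y_{s-1}]\le(1+R/q)\tr\Omega_{s-1}\le2\eta^{-3}\tr\Omega_{s-1}.
\]
As $\Omega_t=Z^{\circ\top}\Omega Z^\circ$, Markov's inequality shows that the indicator in \eqref{eq:Z} vanishes with probability at most $\eta^2$.

Let $Z_{(s)}=y_1\otimes\dots\otimes y_s$, with $Z_{(0)}=1$. The conditional second moment of $y_s$ is $\preceq(1+R)I$. Viewing a tensor $w$ of order $s$ as a $D^{s-1}\times D$ matrix, induction gives
\begin{equation}\label{eq:second}
\E\langle w,Z_{(s)}\rangle^2\le(1+R)\,\E\|w^\top Z_{(s-1)}\|^2\le(1+R)^s\|w\|_F^2.
\end{equation}
By Cauchy--Schwarz, $\|\E Z\|^2\le(1+R)^t$ and $\|\E Z-P_U\E Z^\circ\|^2\le\eta^2(1+R)^t$.

Telescoping gives
\[
\nu^{\otimes t}-\E Z^\circ=\sum_{s=1}^t\E[Z_{(s-1)}\otimes P_{V_s}\nu]\otimes\nu^{\otimes(t-s)}.
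\]
For $\|w\|_F=1$, Cauchy--Schwarz and \eqref{eq:second} give
\[
\big(\E\langle w^\top Z_{(s-1)},P_{V_s}\nu\rangle\big)^2\le(1+R)^{s-1}\,\E\|P_{V_s}\nu\|^2\le(1+R)^{s-1}(\eta^2+\pi)R.
\]
Each term of the telescoping sum thus has squared norm at most $C(\eta^2+\pi)R^t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The truncation ensures $\|Z_i\|^2\le2\Lambda u$ and $Z_i^\top QZ_i\le2\Lambda$, and likewise for $Z_i'$. This gives the first claim.

We bound $\Sigma$ by the matrix multiplicative weights argument \cite{AKa}; see \cite{DHL} for a related use in robust estimation. Let $b=1/(4\Lambda u)$. Then $0\preceq bH_i\preceq I$, so $e^{bH_i}\preceq I+2bH_i$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ shows that each row multiplies $\tr e^{b\Sigma}$ by at most $1+2b\tr(QH_i)\le1+8b\Lambda$. So at the end, $\|\Sigma\|\le8\Lambda n+4\Lambda u\log u$.

For every $w$,
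\[
\|G_iw\|^2\le\tfrac12\big(\|Z_i\|^2\langle Z_i',w\rangle^2+\|Z_i'\|^2\langle Z_i,w\rangle^2\big)\le\Lambda u\,w^\top H_iw.
\]
Since $\log u\le Ch$, we obtain the deterministic bound $\|\sum_iG_i^2\|\le C\Lambda^2h\,u(n+u)$.

Let $\theta=\pm1/(4\Lambda\sqrt{u(n+u)})$, so that $\|\theta G_i\|\le1/2$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. The conditional mean of $G_i$ is $\bar Z_i\bar Z_i^\top$, so operator monotonicity of the logarithm gives
\[
\log\E[e^{\theta G_i-\theta^2G_i^2}\mid\text{past}]\preceq\theta\bar Z_i\bar Z_i^\top.
\]
Lieb's theorem implies $\E\tr e^{A+X}\le\tr e^{A+\log\E e^X}$ for fixed symmetric $A$ and random symmetric $X$ \cite[Corollary 3.3]{Tropp}. Hence the trace exponentials of the partial sums of $\theta G_i-\theta\bar Z_i\bar Z_i^\top-\theta^2G_i^2$ form a supermartingale starting at $u$. Apply Markov's inequality for both signs of $\theta$. With probability at least $1-2ue^{-h^2}$, the norm in the lemma is at most $|\theta|\,\|\sum_iG_i^2\|+h^2/|\theta|$, as required.
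\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The quadratic form of $\sum_s\Pi_s$ at $x^{\otimes(t+1)}$ equals $(t+1)\|x\|^2\dist(x^{\otimes t},W_t)^2$. It is also at least $h^{-2}\dist(x^{\otimes(t+1)},U_{t+1})^2$. This proves the distance bound.

The dimension bound is an approximate form of the quantum Loomis--Whitney inequality \cite{BSW}. Assume $U_{t+1}\ne\{0\}$, so that $w=\dim W_t\ge1$. Let $\varrho=P_{U_{t+1}}/\dim U_{t+1}$. For a set $I$ of factors, let $\varrho_I$ be its partial trace onto $I$, and let $\mathsf S(I)=-\tr\varrho_I\log\varrho_I$. Strong subadditivity \cite{LR} states that $\mathsf S(I\cup I')+\mathsf S(I\cap I')\le\mathsf S(I)+\mathsf S(I')$. With $I_s=[t+1]\setminus\{s\}$, it gives
\[
\mathsf S([t+1])-\mathsf S(I_s)\le\mathsf S([s])-\mathsf S([s-1]).
\]
Summing over $s$ yields $t\log\dim U_{t+1}\le\sum_s\mathsf S(I_s)$.

The matrix $\varrho'=\frac12\big(P_{W_t}/w+(I-P_{W_t})/D^t\big)$ is positive definite with trace at most one. Nonnegativity of relative entropy and $\tr(\varrho\Pi_s)\le h^{-2}$ give
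\[
\mathsf S(I_s)\le-\tr\varrho_{I_s}\log\varrho'\le\log(2w)+h^{-2}t\log D\le\log w+C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Write $\cT=\cT(n,K,D)$, so that $R\ge ch^{C_1}\cT$ and $\cT\ge D/\ell$. The vectors $\bar\nu_i=(I-P_{\cV_a})\bar\mu_i$, $i\in\cP$, span at most $r$ dimensions and satisfy $\|\nu_i-\bar\nu_i\|\le\eta\sqrt R$. By hypothesis, $\rms(\nu_i)^2\ge cR$.

\emph{Case 1: $n<K^2$.} Here $\cT\ge\sqrt D$. An inner product of independent samples has variance at most $D+2R$, so w.h.p. every $\hat g_{ij}$ has error at most $\eta R$. The matrix $|\cP|^{-1}\sum_{i\in\cP}\bar\nu_i\bar\nu_i^\top$ has rank at most $r$ and trace at least $cR$. Its squared Frobenius norm, which is the average of $\langle\bar\nu_i,\bar\nu_j\rangle^2$ over $\cP^2$, is therefore at least $cR^2$. The same holds with $\nu$ in place of $\bar\nu$.

Each $\langle\nu_i,\nu_j\rangle^2$ is at most $R^2$. So for some $j\in\cP$, at least $c\ell$ rows have $|\langle\nu_i,\nu_j\rangle|\ge cR$, and $|S_j|\ge c\ell$. We have $\|v_j\|\le\sqrt R$ and $\langle v_j,\nu_j\rangle\ge3\eta R$. The estimate $\hat v_j$ has error at most $6\sqrt{D/|S_j|}\le\eta\sqrt R$. Thus $\langle\hat v_j,\nu_j\rangle/\|\hat v_j\|\ge\eta\sqrt R$.

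\emph{Case 2: $n\ge K^2$.} Say that row $i\in\cP$ \emph{succeeds} in stage $t$ if its first guarded tensor creates a $V_s$ with $\|P_{V_s}\nu_i\|\ge\eta\sqrt R$. Let $\pi_{t,i}$ be the conditional probability of this given the past. Since $(1-\pi)e^\pi\le1$, the process $\Ind\{\text{no success so far}\}\exp(\sum\pi_{t,i})$ is a supermartingale. So, except with probability $e^{-h^2}$, either some row succeeds or $\sum_{t,i}\pi_{t,i}\le h^2$.

Assume the latter, and assume the bound of Lemma~\ref{lem:conc} in every stage. We derive a contradiction. As $h^2/\ell\le\eta^2$, Lemma~\ref{lem:guard} gives in each stage
\begin{equation}\label{eq:bias}
\rms\big(\bar Z_i-P_{U_t}\bar\nu_i^{\otimes t}\big)\le C\eta R^{t/2}.
\end{equation}
We claim that for all $t\le T$,
\begin{equation}\label{eq:ind}
\dim U_t\le C\eta^{-4}D_t^t,\qquad\rms\big(\dist(\bar\nu_i^{\otimes t},U_t)\big)\le Ch^{t-1}\eta R^{t/2}.
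\end{equation}
This is clear for $t=1$. Suppose it holds for $t$. By Jensen's inequality $\rms(\bar\nu_i^{\otimes t})\ge cR^{t/2}$, while $h^{t-1}\eta\le1/h$. So $U_t\ne\{0\}$ and stage $t$ is run.

The definition of $\cT$ gives
\[
\sqrt{nD_t^t}=\ell\sqrt{D_t^tK^2/n}\le\ell\,\cT^t.
\]
Also $D_t^t\le\ell\,\cT^t$. For $t=1$ this is $\cT\ge D/\ell$, and for $t\ge2$ it follows from $D_t^t\le K^2\le n$ and the last display. With $M=\sum_{i\in S}\bar Z_i\bar Z_i^\top$ and $C_1$ large, we get
\[
\|\hat M-M\|\le C\Lambda h^2\eta^{-4}\ell\,\cT^t\le\tau_t/2.
\]
The quadratic form of $M$ is then at least $\tau_t/2$ on unit vectors of $W_t$, while $\tr M\le CnR^t$ by Lemma~\ref{lem:guard}. So $\dim W_t\le CK\eta^{-2}$. Lemma~\ref{lem:ext} and $\dim U_{t+1}\le D^{t+1}$ give the first part of \eqref{eq:ind} for $t+1$.

For a unit vector $w\in U_t\cap W_t^\perp$ we have $w^\top Mw\le3\tau_t/2$. By $|\cP|\ge\ell$ and \eqref{eq:bias}, $\rms(\langle w,\bar\nu_i^{\otimes t}\rangle)\le C\eta R^{t/2}$. The projections of the $\bar\nu_i^{\otimes t}$ onto $U_t\cap W_t^\perp$ span at most $r^t$ dimensions. Summing over an orthonormal basis of that span and using \eqref{eq:ind} gives
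\[
\rms\big(\dist(\bar\nu_i^{\otimes t},W_t)\big)\le Ch^{t-1}\eta R^{t/2}.
\]
Lemma~\ref{lem:ext} now gives the second part of \eqref{eq:ind} for $t+1$.

In stage $T$, \eqref{eq:bias} and \eqref{eq:ind} imply $\rms(\bar Z_i)^2\ge cR^T\ge cN^{\Gamma+1}$. But $T\ge2$, so $\|\bar Z_i\|^2\le2\Lambda\dim U_T\le h^Cn\le h^CN^\Gamma$. This is a contradiction.
\end{proof}

\section{Construction of the Certificate}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For $A\subset[n]\times[D]$, let $A_i\subset[D]$ be its $i$-th row, $\rows(A)=\{i\ge2:A_i\ne\emptyset\}$ and $v(A)=|\rows(A)|$. The \emph{sum} of subsets of $[D]$ means their symmetric difference. We write $(y)_k$ for the falling factorial.

Call $A$ \emph{admissible} if $|A|\le\dg$, $|A_1|$ is odd, and all other rows have even size. Call a nonempty set of even size \emph{short} if its size is less than $2t$. An \emph{index} $(B,\cC)$ consists of an admissible $B$ with no short row and a multiset $\cC$ of short sets, such that its \emph{size} $\mathsf s=|B|+\sum_{E\in\cC}|E|$ is at most $\dg$. Its \emph{total} is the sum of all rows of $B$ and all members of $\cC$.

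If $t=1$, then $\cC$ is empty. Otherwise \eqref{eq:hard} gives $|\cC|\le\dg/2\le K/2$. Define
\[
\chi_\cC=\frac1{(K)_{|\cC|}}\sum_H\xi^H,
\]
where $H$ ranges over the subsets of $[K]\times[D]$ whose nonempty rows form the multiset $\cC$. These functions are orthogonal, and $\E\chi_\cC^2\le1/(K)_{|\cC|}\le(2/K)^{|\cC|}$. We look for a solution of the form
\[
\psi_B=K^{-v(B)}\sum_\cC a_{B,\cC}\,\chi_\cC,
\]
with $a$ supported on indices. If $|A|\le\dg$ and $A$ is not admissible, both sides of \eqref{eq:cert} vanish on averaging over the signs $s_i$. So only admissible $A$ matter.

\emph{Step 1: moments.} Fix an admissible $A$ and an index $(B,\cC)$ with $B\subset A$. Let $I$ be the set of positions of nonempty rows of $A\setminus B$, possibly including row 1. These rows have even size. Put $I_0=\rows(A)\setminus\rows(B)$ and $I_1=I\setminus I_0$.

For a partition $\pi$ of a subset of $I$, call a block \emph{null} if its rows of $A\setminus B$ sum to $\emptyset$. Let $o(\pi)$ count the null blocks, and let $\cC(\pi)$ be the multiset of sums of the other blocks. The labels $z$ induce a given partition $\pi$ of $I$ with probability $(K)_{|\pi|}K^{-|I|}$. Therefore
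\[
\E[\chi_\cC\,x^{A\setminus B}]=K^{-|I|}\sum_{\pi:\ \cC(\pi)=\cC}(K-|\cC|)_{o(\pi)}.
\]
For $J\subset\rows(A)$ and real $y$, let $\nl_y(J)=\sum(y)_{|\pi|}$, summed over the partitions of $J$ in which the rows of $A$ in each block sum to $\emptyset$. In particular $\nl_y(\emptyset)=1$. Separating off the union $J$ of the null blocks contained in $I_0$ gives
\begin{equation}\label{eq:mom}
K^{|I_0|}\,\E[\chi_\cC\,x^{A\setminus B}]=\sum_{J\subset I_0}\ \sideset{}{'}\sum_\pi\ \frac{(K-|\cC|)_{o(\pi)}}{K^{|I_1|}}\ \nl_{K-|\pi|}(J).
\end{equation}
The primed sum is over partitions of $I\setminus J$ with $\cC(\pi)=\cC$ in which every null block meets $I_1$. The fraction lies in $[0,1]$ because $o(\pi)\le|I_1|$.

\emph{Step 2: removing powers of $K$.} Vandermonde's identity for falling factorials gives
\[
\sum_{J'\subset J}\nl_y(J')\,\nl_{y'}(J\setminus J')=\nl_{y+y'}(J).
\]
For a function $G$ on admissible sets, define
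\[
\tilde G(A)=\sum_{J'\subset\rows(A)}\nl_{-K}(J')\,K^{v(A)-|J'|}\,G(A\text{ with the rows in }J'\text{ emptied}).
\]
This transform is triangular with nonzero diagonal, so it suffices to satisfy the transform of \eqref{eq:cert}.

For $G(A)=K^{-v(B)}\Ind\{B\subset A\}\E[\chi_\cC x^{A\setminus B}]$, only $J'\subset I_0$ contribute. By the identity above, $\tilde G(A)$ is the right side of \eqref{eq:mom} with $\nl_{K-|\pi|}$ replaced by $\nl_{-|\pi|}$. Call its summand $w(B,J,\pi)$. The set $J$ has at most $\dg^{|J|}$ partitions, and $|(-|\pi|)_j|\le\dg^j$ for $j\le|J|$. Hence $|w(B,J,\pi)|\le\dg^{2|J|}$.

The same computation applies to $G_*(A)=\E[x_{11}x^A]$, with $\cC=\emptyset$, $I_0=\rows(A)$, and first row $A_1\triangle\{1\}$. Here $I_1\subset\{1\}$, so each $J$ admits at most one $\pi$. Thus
\[
|\tilde G_*(A)|\le(1+\dg^2)^{v(A)}\le\dg^{2|A|},
\]
and $\tilde G_*(A)=0$ unless the rows of $A$ sum to $\{1\}$. The system to be solved is
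\begin{equation}\label{eq:sys}
\sum_{B,J,\pi}w(B,J,\pi)\,a_{B,\cC(\pi)}=\tilde G_*(A)\qquad\text{for all admissible }A,
\end{equation}
where the sum is restricted to terms for which $(B,\cC(\pi))$ is an index.

\emph{Step 3: solving the system.} Let $\cC^*$ be the multiset of short rows of $A$, and let $B^*$ be the rest of $A$. Equation \eqref{eq:sys} depends on $A$ only through the index $(B^*,\cC^*)$, since the positions of the short rows play no role. Every index that occurs in it has $B\subset B^*$, has size at most $|A|$, and has the same total as $(B^*,\cC^*)$.

For a given term put $e=|B^*\setminus B|$, $j=|J|$ and $k=|I\setminus J|-|\pi|$. Then
\[
|\cC(\pi)|\le|\pi|=|I|-j-k\le|\cC^*|+e-j-k.
\]
So the potential $\Phi(B,\cC)=2|B|+|\cC|$ satisfies
\[
\Phi(B,\cC(\pi))\le\Phi(B^*,\cC^*)-(e+j+k).
\]
The only term with $e=j=k=0$ is $a_{B^*,\cC^*}$, with coefficient one. We can therefore solve \eqref{eq:sys} by recursion on $\Phi$, setting $a=0$ at any index that arises from no $A$. By induction, $a$ vanishes unless the total is $\{1\}$.

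For given $(e,j,k)$ there are at most $\dg^e$ choices of $B$ and $\dg^j$ choices of $J$. There are at most $\dg^{2k}$ choices of $\pi$, since $\pi$ arises from singletons by $k$ merges. The total absolute weight of these terms is at most $\dg^{3(e+j+k)}$. Since
\[
\sum_{(e,j,k)\ne(0,0,0)}\dg^{-3(e+j+k)}\le(8/7)^3-1<\tfrac12,
\]
induction on $\Phi$ gives $|a_{B,\cC}|\le2\dg^{2\mathsf s+6\Phi(B,\cC)}$. As $\Phi\le2\mathsf s$ and $\mathsf s\ge1$, this is at most $\dg^{15\mathsf s}$.

\emph{Step 4: the norm.} By orthogonality,
\[
\sum_B\vartheta^{|B|}\E\psi_B^2\le\sum_{(B,\cC)\text{ of total }\{1\}}\dg^{30\mathsf s}\,\vartheta^{|B|}\,K^{-2v(B)}\,(2/K)^{|\cC|}.
\]
Fix the sizes of the nonempty rows of $B$ and of the members of $\cC$. The positions of the rows can be chosen in at most $n^{v(B)}$ ways. List the elements of all the sets and append the letter 1. This gives a word of length $\mathsf s+1$ over $[D]$ in which every letter occurs an even number of times. Pairing equal letters shows that there are at most $\mathsf s!!\,D^{(\mathsf s-1)/2}\le(\dg\sqrt D)^{\mathsf s}$ such words. Summing over the sizes bounds the last display by
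\[
\Big(\sum_{b\ge1}\kappa^b\Big)\ \sum_{v\ge0}\Big(\frac n{K^2}\sum_{b\ge2t}\kappa^b\Big)^v\ \sum_{v'\ge0}\Big(\frac2K\sum_{b=1}^{t-1}(\dg^{62}D)^b\Big)^{v'}.
\]
By \eqref{eq:hard}, this is at most $\frac17\cdot\frac76\cdot\frac43<\frac12$.
\end{proof}

\end{document}
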